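# A Short Proof of the Convergence Rate of Monte Carlo Sample Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm MCSampEn of Liu, Jiang and Xu estimates the sample entropy $-\log(B/A)$ of a time series from $N_1$ independent random samples of $N_0$ templates each. For $A,B>0$ and $N_0>3$, their main theorem bounds the probability that the error exceeds a given level at some time after $N_1$. We give a short, self-contained proof, consisting of one count of pairs of edges and one symmetry argument. The resulting bound has explicit constants, holds for every $N_1$, and has no logarithmic factor. One constant in the published statement needs correction: the variance constant for templates of length $m+1$ is used there for length $m$ as well. We prove the theorem with each length given its own constant, and we show by an example that the uncorrected statement is false.

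**Keywords:** sample entropy; Monte Carlo method; almost sure convergence; maximal inequality

## 1. Introduction

Sample entropy was introduced by Richman and Moorman [1], following the approximate entropy of Pincus [2], to quantify the irregularity of a time series. It equals $-\log(B/A)$, where $A$ and $B$ count the matching pairs of templates of lengths $m$ and $m+1$. With $N$ templates, direct counting takes $O(N^2)$ operations, and a kd-tree lowers this to $O(N^{2-1/(m+1)})$ [3]. Liu, Jiang and Xu [4] proposed counting matches within random samples of $N_0$ templates and averaging over $N_1$ samples. For fixed $N_0$ and $N_1$, the cost of their algorithm MCSampEn does not depend on $N$.

The accuracy of MCSampEn is the subject of Theorem 5 of [4], and we know of no other proof of that theorem. The proof in [4] has three stages. Four lemmas, on hypergeometric laws and covariances of sampled degrees, give the moments of the sampled counts. Luzia's quantitative strong law [5] is then applied to each count. Finally, each estimate is transferred through the logarithm, and the two are joined by a union bound. Luzia's theorem is designed for pairwise independent variables, a setting in which Neri [6] later removed its logarithmic factor. Under full independence one could instead quote the Hájek–Rényi inequality [7] or the exchangeable Chebyshev inequality of Ramdas and Manole [8, Theorem 2.2]. Such a substitution improves the rate, but it still imports a maximal inequality and leaves the other two stages in place.

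The purpose of this note is to replace all three stages by a direct argument that quotes no limit theorem or maximal inequality. We regard matched pairs as edges of a graph, so that the variance comes from sorting pairs of edges by their number of endpoints. We then combine the two counts into one vector and consider the last time at which the entropy error is large. Symmetry shows that the Chebyshev bound at time $N_1$ controls all later times at once. For $A,B>0$ and $N_0>3$, this gives the theorem of [4] in a stronger form, after a necessary correction of its variance constant.

Both devices are classical. The edge count is the computation of join-count moments, due to Moran [9] and developed by Bloemena [10]. The last-time argument is Kolmogorov's proof of his maximal inequality run backwards, as in Doob's inequality for reverse martingales; see [8, Section 5]. Our contribution is the resulting short proof, together with the correction and the example that forces it.

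Section 2 describes the estimator, and Section 3 states the error bounds. Section 4 contains the example, and Section 5 concludes. The complete proofs of the error bounds are in Appendix A.

## 2. Sample Entropy and Its Monte Carlo Estimate

We use the notation of [4]. Write $\mathbb Z_k:=\{1,\dots,k\}$. Fix $m\in\mathbb N$, $r>0$, and a real time series $(u_i)$ of length at least $N+m$. For $i\in\mathbb Z_N$, the templates of lengths $m$ and $m+1$ are
$$\mathbf x_i:=[u_i,\dots,u_{i+m-1}],\qquad \mathbf y_i:=[u_i,\dots,u_{i+m}].$$
Two templates of the same length *match* if their distance in the maximum norm is at most $r$.

Let $G_A$ be the graph on $\mathbb Z_N$ in which distinct $i$ and $j$ are adjacent when $\mathbf x_i$ matches $\mathbf x_j$. Define $G_B$ in the same way from the $\mathbf y_i$. Denote their numbers of edges by $A$ and $B$, and the degrees of vertex $l$ by $A_l$ and $B_l$. When $A,B>0$, the sample entropy is $-\log(B/A)$.

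Fix an integer $N_0$ with $3<N_0\le N$. MCSampEn draws independent samples $\mathbf s_1,\mathbf s_2,\dots$, each consisting of $N_0$ elements of $\mathbb Z_N$ chosen uniformly without replacement. Let $\tilde A(\mathbf s)$ and $\tilde B(\mathbf s)$ be the numbers of edges of $G_A$ and $G_B$ with both endpoints in $\mathbf s$, and put
$$\bar A_k:=\frac1k\sum_{i=1}^k\tilde A(\mathbf s_i),\qquad \bar B_k:=\frac1k\sum_{i=1}^k\tilde B(\mathbf s_i).$$
The output after $k$ samples is $-\log(\bar B_k/\bar A_k)$, and its error is
$$\Delta_k:=\left|\log\frac{\bar B_k}{\bar A_k}-\log\frac BA\right|.$$
We set $\Delta_k:=+\infty$ if either average vanishes, so our upper bounds hold under any convention for that case.

## 3. Error Analysis

We first state the moments of the sampled counts, then the error bound, and then its consequence for the theorem of [4]. The proofs are given in Appendix A.

Put $a:=\frac{A}{N(N-1)}$ and $b:=\frac{B}{N(N-1)}$, and define
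$$
\begin{aligned}
C_B:={}&\frac{B}{(N_0-1)N(N-1)}+\frac{N_0-2}{(N_0-1)N(N-1)(N-2)}\Big(\sum_{l=1}^N B_l^2-2B\Big)\\
&+\frac{(N_0-2)(N_0-3)}{(N_0-1)N(N-1)(N-2)(N-3)}\Big(B^2-\sum_{l=1}^N B_l^2+B\Big)-\frac{N_0B^2}{N^2(N-1)^2}.
\end{aligned}\tag{1}
$$
Let $C_A$ be the same expression with $A,A_l$ in place of $B,B_l$.

**Theorem 1.** *For $3<N_0\le N$, the variables $\frac{\tilde A}{N_0(N_0-1)}$ and $\frac{\tilde B}{N_0(N_0-1)}$ have means $a$ and $b$, and variances $C_A/N_0$ and $C_B/N_0$, respectively.*

The next theorem is our main estimate.

**Theorem 2.** *Let $A,B>0$ and $3<N_0\le N$. For all $N_1\in\mathbb N$ and $0<\delta\le2$,*
$$
P\Big(\sup_{k\ge N_1}\Delta_k>\delta\Big)\le\frac{16}{\delta^2N_0N_1}\left(\frac{C_A}{a^2}+\frac{C_B}{b^2}\right).\tag{2}
$$

To compare it with [4], let
$$\tau_A:=\mathrm E\left|\frac{\tilde A}{N_0(N_0-1)}-a\right|,\quad \tau_B:=\mathrm E\left|\frac{\tilde B}{N_0(N_0-1)}-b\right|,\quad \gamma_A:=\frac a{2e},\quad\gamma_B:=\frac b{2e},$$
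and $\tau:=\max\{\tau_A,\tau_B\}$. Theorem 5 of [4] assumes $A,B>0$ and $N_0>3$. It asserts that for each $\beta>1$ there are constants $D_\beta,\tilde D_\beta$, depending only on $\beta$, such that
$$
P\Big(\sup_{k>N_1}\Delta_k>\tau\epsilon\Big)\le\frac{72\,C_{N_0}}{\epsilon^2N_0N_1}\Big(D_\beta+\tilde D_\beta(\log N_1)^{\beta-1}\Big)\left(\frac1{\tau_A^2\gamma_A^2}+\frac1{\tau_B^2\gamma_B^2}\right)\tag{3}
$$
whenever $0<\epsilon<1$ and $N_1$ exceeds a threshold $n_{\epsilon,\beta}$ depending only on $\epsilon$ and $\beta$.

In [4], $C_{N_0}/N_0$ serves as the variance of both normalized counts, but the formula printed for $C_{N_0}$ is that of $C_B$. The computation there is carried out for $\tilde B$, and the case of $\tilde A$ is left to analogy. That case yields $C_A$, which in general differs from $C_B$. The argument of [4] therefore supports (3) with $C_{N_0}=\max\{C_A,C_B\}$. Section 4 shows that (3) is false with $C_{N_0}=C_B$.

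**Corollary 3.** *Let $A,B>0$ and $3<N_0\le N$. For all $N_1\in\mathbb N$ and $0<\epsilon<1$,*
$$
P\Big(\sup_{k\ge N_1}\Delta_k>\tau\epsilon\Big)\le\frac1{\epsilon^2N_0N_1}\left(\frac{C_A}{\tau_A^2\gamma_A^2}+\frac{C_B}{\tau_B^2\gamma_B^2}\right),\tag{4}
$$
*where a fraction $0/0$ is read as $0$. In particular, whenever its right side is defined, (3) holds with $C_{N_0}=\max\{C_A,C_B\}$, $D_\beta=1/72$ and $\tilde D_\beta=0$, for every $\beta>1$ and every $N_1$.*

Whenever $C_A\le C_B$, and in particular whenever the equality of variances stated in [4] is true, this includes the published inequality verbatim.

## 4. An Example

This section shows that the correction cannot be avoided. It plays no part in the proofs of the results above.

**Proposition 4.** *Fix $\beta>1$, $0<\epsilon<1$, and any constants $D_\beta,\tilde D_\beta$. For every sufficiently large $N_1$, there is a time series with $A,B,\tau_A,\tau_B>0$ for which (3) fails when $C_{N_0}=C_B$, with $m=1$, $r=3/2$ and $N_0=N-1>3$.*

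**Proof.** Put $k:=N_1+1$, $h:=2k$, $N:=2h+1$ and $N_0:=2h$, and take the series
$$1,\,2,\,0,\,2,\,0,\,2,\,0,\,\dots$$
(Perturbing its entries by less than $1/4$ makes all templates distinct without changing either graph.) The graph $G_B$ consists of a clique on the $h+1$ odd indices and a clique on the $h$ even indices. The graph $G_A$ has, in addition, the $h$ edges joining vertex $1$ to the even indices. Hence $B=h^2$ and $A=h^2+h$.

A sample omits exactly one vertex $v$, which is uniformly distributed. Subtracting its degree gives
$$
\tilde A=\begin{cases}h^2-h,&v=1,\\ h^2,&v\ne1,\end{cases}\qquad
\tilde B=\begin{cases}h^2-h,&v\text{ odd},\\ h^2-h+1,&v\text{ even}.\end{cases}
$$
With $Q:=2h(2h-1)$, it follows that
$$\tau_A=\frac{4h^2}{N^2Q},\qquad\tau_B=\frac{2h(h+1)}{N^2Q},\qquad\frac{C_B}{N_0}=\frac{h(h+1)}{N^2Q^2}.$$
Thus
$$0<\tau_B\le\tau_A<\frac1{h^2},\qquad \frac{C_B}{N_0\tau_B^2}=\frac{N^2}{4h(h+1)}\le2,\qquad \gamma_A\ge\gamma_B\ge\frac1{12e}.$$
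For $C_{N_0}=C_B$, the right side of (3) is therefore $O\big((\log N_1)^{\beta-1}/N_1\big)$, which tends to $0$.

Now suppose that one of the first $k$ samples omits vertex $1$. Then $\bar A_k\le h^2-h/k=h^2-2$ and $\bar B_k\ge h^2-h$, so
$$\Delta_k\ge\log\left(\frac{h^2-h}{h^2-2}\cdot\frac{h+1}{h}\right)=\log\frac{h^2-1}{h^2-2}\ge\frac1{h^2-1}>\tau\epsilon.$$
Since $N=4k+1\le5k$, this event has probability $1-(1-1/N)^k\ge1-e^{-1/5}$. The left side of (3) is thus bounded away from $0$. $\square$

## 5. Conclusions

For $A,B>0$ and $N_0>3$, the convergence rate of MCSampEn follows from a second moment computation and the symmetry of the samples. The parameter $\beta$, the logarithmic factor, and the lower bound on $N_1$ in [4] are all unnecessary. The variance of the count for length $m$ must be accounted for separately, since the bound can fail when only the constant for length $m+1$ is used.

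## Appendix A

We prove Theorem 1, Theorem 2, and Corollary 3 in turn.

**Proof of Theorem 1.** Any $j\le 4$ given vertices all lie in the sample with probability
$$p_j:=\frac{N_0(N_0-1)\cdots(N_0-j+1)}{N(N-1)\cdots(N-j+1)}.$$
Hence $\mathrm E[\tilde B]=p_2B=N_0(N_0-1)b$.

The square $\tilde B^2$ counts the ordered pairs of edges of $G_B$ that lie in the sample. Among all $B^2$ ordered pairs of edges, $B$ span two vertices, $T:=\sum_lB_l(B_l-1)=\sum_lB_l^2-2B$ span three, and the rest span four. Therefore
$$\mathrm{Var}[\tilde B]=p_2B+p_3T+p_4(B^2-B-T)-p_2^2B^2.$$
Division by $N_0(N_0-1)^2$ turns these four terms into the four terms of (1). So $\frac{\tilde B}{N_0(N_0-1)}$ has variance $C_B/N_0$. The same count in $G_A$ gives $a$ and $C_A/N_0$. $\square$

**Proof of Theorem 2.** Define random vectors in the Euclidean plane by
$$W_i:=\left(\frac{\tilde A(\mathbf s_i)}{\mathrm E[\tilde A]}-1,\ \frac{\tilde B(\mathbf s_i)}{\mathrm E[\tilde B]}-1\right),\qquad M_k:=\frac1k\sum_{i=1}^kW_i.$$
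The $W_i$ are independent with mean zero, so Theorem 1 gives
$$\mathrm E|M_{N_1}|^2=\frac1{N_0N_1}\left(\frac{C_A}{a^2}+\frac{C_B}{b^2}\right).\tag{A1}$$

Write $M_k=(\xi-1,\eta-1)$. If $|M_k|\le\delta/4$, then $\xi,\eta\ge1/2$. Since $\mathrm E[\tilde B]/\mathrm E[\tilde A]=B/A$, we then have $\Delta_k=|\log\eta-\log\xi|\le2|\eta-\xi|\le\delta$. Thus
$$\Delta_k>\delta\quad\Longrightarrow\quad|M_k|>\delta/4.\tag{A2}$$

Fix $L\ge N_1$. For $N_1\le k\le L$, let $F_k$ be the event that $k$ is the last index up to $L$ with $\Delta_k>\delta$. Permuting $\mathbf s_1,\dots,\mathbf s_k$ preserves the joint law of the samples. It also leaves $\bar A_j$ and $\bar B_j$ unchanged for all $j\ge k$, and hence changes neither $M_k$ nor $F_k$. So $\mathrm E[\langle W_i,M_k\rangle\mathbf 1_{F_k}]$ has the same value for all $i\le k$. Its averages over $i\le N_1$ and over $i\le k$ therefore agree, that is,
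$$\mathrm E\big[\langle M_{N_1}-M_k,\,M_k\rangle\mathbf 1_{F_k}\big]=0.$$
Expanding $|M_k+(M_{N_1}-M_k)|^2$ and using (A2), we obtain
$$\mathrm E\big[|M_{N_1}|^2\mathbf 1_{F_k}\big]\ge\mathrm E\big[|M_k|^2\mathbf 1_{F_k}\big]\ge\frac{\delta^2}{16}P(F_k).$$
The events $F_k$ are disjoint, so summing over $k$ gives
$$\mathrm E|M_{N_1}|^2\ge\frac{\delta^2}{16}\,P\Big(\max_{N_1\le k\le L}\Delta_k>\delta\Big).$$
Letting $L\to\infty$ and inserting (A1) proves (2). $\square$

**Proof of Corollary 3.** If $\tau=0$, both counts are constant and $\Delta_k=0$ for all $k$. Otherwise apply (2) with $\delta=\tau\epsilon$. This is allowed because the normalized counts lie in $[0,1/2]$, so $\tau\le1/2$. If $\tau_A=0$, then $C_A=0$. If $\tau_A>0$, then $a=2e\gamma_A$ and $16<4e^2$ give
$$\frac{16\,C_A}{\tau^2a^2}\le\frac{C_A}{\tau_A^2\gamma_A^2}.$$
The same holds for $B$, which proves (4). Bounding $C_A$ and $C_B$ by their maximum gives (3) with the stated constants. $\square$
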